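\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\sopt}{S^*}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent{\bf #1:~}}
\newcommand{\acore}{{\sc Blocks}}
\newcommand{\afull}{{\sc BlocksKnap}}

\title{Submodular Maximization under Knapsack and Partition Matroid Constraints
with Small Separators:\\ The Ratio $1-1/e-\eps$ and Its Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized polynomial-time $(1-1/e-\eps)$-approximation for maximizing a
monotone submodular function subject to $k$ partition matroids and $d$ knapsack
constraints, for all fixed $k$, $d$ and $\eps$, provided that the intersection graph of
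the parts has strongly sublinear separators. Planar and minor-free graphs are examples.
The ratio does not depend on $k$ and is optimal up to $\eps$.

For bounded capacities the running time is $n^{2^{O(\eps^{-1}\log\eps^{-1})}}$. We prove
that an exponent of this kind is necessary. Already for three partition matroids with unit
capacities and a planar intersection graph, the ratio $1-1/e-\eps$ requires
$n^{2^{\Omega(1/\eps)}}$ value queries, for every sufficiently small fixed $\eps$.
\end{abstract}

\section{Introduction}
For a function $f:2^U\to\mathbb{R}_{\ge0}$, write $f(X\mid R)=f(R\cup X)-f(R)$. The function
is \emph{monotone} if these marginal values are non-negative, and \emph{submodular} if the
marginal value of an element outside $R$ can only drop as $R$ grows. Such functions model
coverage, influence and utility. In applications, a solution usually has to respect a few
global budgets together with many local capacities, one for each location, channel or machine.

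We consider the following problem. A monotone submodular function $f$ on $n=|U|$ elements is
given by a value oracle. There is a set $V$ of \emph{parts}, where part $v$ is a matroid
$(U_v,\mathcal F_v)$ on a subset $U_v\subseteq U$, and each element lies in at most $k$ parts.
There are also $d$ non-negative additive size functions $c_j$ with budgets $B_j$. We seek
\begin{equation}\label{eq:problem}
\max\{f(S):\ S\cap U_v\in\mathcal F_v \text{ for all } v\in V,\quad
c_j(S)\le B_j \text{ for } j=1,\dots,d\}.
\end{equation}
An intersection of $k$ matroids has this form, with their direct summands as the parts. For
partition matroids every part is \emph{uniform}: it bounds $|S\cap U_v|$ by a capacity, which
is its rank. The \emph{constraint graph} has vertex set $V$, and two parts are adjacent if they
share an element. For matchings in a multigraph, it is the underlying simple graph.

No polynomial-time algorithm beats $1-1/e$ by a constant, even under one cardinality
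constraint~\cite{NW78,F98}. This ratio is attained for one knapsack~\cite{S04} and for one
matroid~\cite{CCPV11}, and up to $\eps$ for one matroid with $d$ knapsacks~\cite{CVZ10}. With more
matroids the known ratios fall quickly. Sarpatwar, Schieber and Shachnai~\cite{SSS19} obtained
$\frac{1-e^{-(k+1)}}{k+1}$ for $k$ matroids and a knapsack. Without a knapsack, local search gives
$\frac1{k+\eps}$ for $k\ge2$~\cite{LSV10}. For large $k$, this was improved by Feldman and
Ward~\cite{FW26}, and then to $(2-o(1))/k$ by Singer and Thiery~\cite{ST26}. In general the decay
is real: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the ratio is at most $(4+o(1))/k$, even for
partition matroids and the cardinality objective~\cite{HM26}. Inamdar~\cite{I26} recovers
$1-1/e-\eps$ in time exponential in the size of the solution.

The work~\cite{SSS19} measures its algorithms against the bound $1-1/e$, and it is motivated by
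the cost of approaching this bound, which in~\cite{CVZ10} is $n^{\mathrm{poly}(1/\eps)}$. This
suggests two questions. When can combined constraints be handled at the ratio of a single one?
And when they can, must the exponent depend on $\eps$?

\myparagraph{Our Contribution}
We answer both questions for instances with small separators. For constants $\alpha\ge1$ and
$0<\delta\le1$, call a graph \emph{$(\alpha,\delta)$-separable} if each connected subgraph, say with
$m$ vertices, has at most $\alpha m^{1-\delta}$ vertices whose removal leaves components of size at
most $2m/3$. For suitable constants this holds for planar graphs~\cite{LT79}, for graphs excluding
a fixed minor~\cite{AST90}, and for intersection graphs of balls of bounded ply in fixed
dimension~\cite{MTTV97}. Degrees may be unbounded, and two parts may share any number of elements.
Ratios of randomized algorithms refer to the expected value.

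\begin{theorem}\label{thm:main}
Fix $k,d,r,\alpha,\delta$. Consider the instances of~\eqref{eq:problem} whose constraint graph is
$(\alpha,\delta)$-separable, and in which every part is uniform or has rank at most $r$. For every
fixed $0<\eps\le1/2$ they admit a randomized polynomial-time $(1-1/e-\eps)$-approximation. If all
parts have rank at most $r$, the running time is $n^{2^{O(\eps^{-1}\log\eps^{-1})}}$.
\end{theorem}

For example, with one budget and a planar constraint graph, the ratio for bipartite matching rises
from the $0.316$ of~\cite{SSS19} to $0.632$, and for three-dimensional matching from $0.245$ to
$0.632$. The function $f$ and the budgets need not be related to the graph in any way. See
Table~\ref{tab:results} for a comparison. The running time looks wasteful, but it is close to optimal.

\begin{theorem}\label{thm:lower}
Fix $0<\eps\le2\cdot10^{-6}$ and let $L=\lfloor1/(200\eps)\rfloor$. Consider three partition matroids
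with unit capacities, a planar constraint graph and no knapsack. Any randomized
$(1-1/e-\eps)$-approximation for these instances makes more than $n^{2^{L-2}}$ value queries in the
worst case, for infinitely many $n$.
\end{theorem}

Thus, for large constants $C$, the best ratio attainable on these instances in time $n^C$ lies between
$1-1/e-O(\log\log C/\log C)$ and $1-1/e-\Omega(1/\log C)$. The same construction shows that the
separator assumption cannot be dropped from Theorem~\ref{thm:main}, even for $k=3$
(Theorem~\ref{thm:expander}). We do not determine the best ratio for arbitrary constraint graphs,
or for non-uniform parts of unbounded rank, and our lower bounds do not cover $k=2$.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|l|l|l|}
\hline
{\bf Ratio}&{\bf Constraints}&{\bf Time or queries}\\ \hline
$\frac{1-e^{-(k+1)}}{k+1}$&$k$ matroids, one knapsack&$\tilde O(n^{k+5})$~\cite{SSS19}\\ \hline
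$\frac1{k+d+\eps}$&$k\ge2$ matroids, $d$ knapsacks&polynomial~\cite{GNR16,LSV10}\\ \hline
$1-1/e-\eps$&one matroid, $d$ knapsacks&$n^{\mathrm{poly}(1/\eps)}$~\cite{CVZ10}\\ \hline
$1-1/e-\eps$&$k$ partition matroids, $d$ knapsacks, separable&polynomial, {\bf Theorem~\ref{thm:main}}\\ \hline
$1-1/e-\eps$&the same, with bounded capacities&$n^{2^{O(\eps^{-1}\log\eps^{-1})}}$, {\bf Theorem~\ref{thm:main}}\\ \hline
$1-1/e-\eps$&three partition matroids, unit capacities, planar&$n^{2^{\Omega(1/\eps)}}$ needed, {\bf Theorem~\ref{thm:lower}}\\ \hline
\end{tabular}
\caption{Monotone submodular maximization under combined constraints, for fixed $k$, $d$ and small $\eps$.}
\label{tab:results}
\end{table}

\myparagraph{Techniques}
For linear objectives, separators are used to cut an instance into pieces that are solved one at a
time~\cite{LT80,B94}. This fails here, because $f$ couples the pieces. Instead, we treat every
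solution of a piece as a single item, and we run continuous greedy on these items, as is done for
assignment problems in~\cite{CCPV11}. This requires pieces of constant size. A graph with large
degrees cannot be cut into such pieces without destroying most of its edges.

Our main step is to replace degrees by fractional loads. Edges of large load form a graph of bounded
degree, which we cut. Edges of small load may run between pieces, because they rarely cause a conflict.
The loads are unknown, and we learn them from the dual prices of the continuous greedy steps. The
update is online gradient ascent~\cite{Z03}; a similar loop around a rounding procedure appears
in~\cite{HM26}.

The lower bound hides an optimal solution in the manner of Nemhauser and Wolsey~\cite{NW78}, with a
smoothing step in the spirit of Vondr\'ak~\cite{V13}. Its constraints come from weighted binary trees,
which are the known obstruction to cutting weighted graphs into small pieces~\cite{DS20}. The additional
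ingredient is a function under which every generic solution is penalized for the correlations that
these trees force, while the hidden solution is not.

\section{Parts of Bounded Rank}\label{sec:core}
Call an instance \emph{$(k,r,\Lambda)$-reduced} if it satisfies the following conditions.
\begin{itemize}
\item The constraint graph is $(\alpha,\delta)$-separable, each part has rank at most $r$, and each
element lies in at least one and at most $k$ parts. Every singleton is feasible.
\item There is any number of knapsack constraints $c_j(S)\le1$. Each element has non-zero size in at
most $k$ of them, and all sizes are at most $1/\Lambda$.
\end{itemize}
Let $\sopt$ be an optimal solution and $\OPT=f(\sopt)$. In this section we shift and scale a
non-constant $f$ so that $f(\emptyset)=0$ and $\max_uf(\{u\})=1$. Then $\OPT\ge1$. Constants in
$O(\cdot)$ may depend on $k,\alpha,\delta$.

There is a constant $D=D(\alpha,\delta)\ge1$ that bounds the average degree of every
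$(\alpha,\delta)$-separable graph~\cite{DN16}. By repeatedly removing a vertex of minimum degree, we
order $V$ so that each part has at most $D$ later neighbors. We direct every edge toward its later end
and call it an \emph{arc}. The \emph{home} of an element is the last part containing it. An element with
home $v$ \emph{uses} the arc $(v',v)$ for each other part $v'$ containing it. The \emph{load}
$\ell_a(S)$ is the number of elements of $S$ that use the arc $a$. At most $r$ elements of $\sopt$ have
a given home, so the vector $\ell^*=\ell(\sopt)$ lies in
\[
P=\Bigl\{x\ge0:\ \sum_{v'}x_{(v',v)}\le kr\ \text{ for all } v\in V\Bigr\}.
\]

\subsection{The Algorithm}
Let $0<\eps\le1/25$, $\eta=\eps/(kD)$ and $\Delta=D+\lceil kr/\eta\rceil$. Given $x\in P$, an arc $a$ is
\emph{heavy} if $x_a>\eta$, and \emph{light} otherwise. The heavy arcs form a graph of maximum degree at
most $\Delta$. Lemma~\ref{lem:partition} below gives a random partition of $V$ into \emph{blocks} of size
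at most $K=(r/\eps)^{O(1/\eps)}$ that cuts each heavy arc with probability at most $\eps/k$. We set
\[
\Lambda=\Lambda(k,r,\eps)=\lceil4kKr/\eps^3\rceil=(r/\eps)^{O(1/\eps)}.
\]

Fix such a partition. An element is \emph{admissible} if it uses no heavy arc that is cut. A
\emph{bundle} of a block $C$ is a non-empty set $X$ of admissible elements with homes in $C$ that
satisfies all parts. Thus $|X|\le Kr$, and bundles of different blocks are disjoint. Let $Q$ be the set
of vectors $y\ge0$, indexed by the bundles, such that
\[
\sum_{X\text{ bundle of }C}y_X\le1\ \text{ for every block } C,\qquad
\sum_Xy_Xc_j(X)\le1\ \text{ for every } j.
\]
For $z\in Q$, let $R(z)$ be the union of a random family that contains each bundle $X$ independently with
probability $z_X$. Let $F(z)=\E f(R(z))$ and $w_X(z)=\E f(X\mid R(z))$. Given estimates $\tilde w$ of
$w(z)$, a greedy step solves the linear program
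\begin{equation}\label{eq:lp}
\max\Bigl\{\tilde w\cdot y:\ y\in Q,\quad \sum_Xy_X\ell_a(X)\le\eta\ \text{ for every light arc } a\Bigr\}.
\end{equation}

To \emph{round} a vector $z\in Q$, every block independently picks at most one of its bundles, taking $X$
with probability $p_X=(1-\eps)z_X$. Let $R$ be the union of these bundles. An element of $R\cap U_v$ is a
\emph{guest} at $v$ if its home is outside the block of $v$. We simultaneously delete each $u\in R$ for
which
\begin{enumerate}
\item[(a)] some part containing $u$ has a guest from a bundle other than that of $u$, or
\item[(b)] $c_j(u)>0$ and $c_j(R)>1$ for some $j$.
\end{enumerate}
Algorithm~\ref{alg:core} combines these steps, with $J=\lceil n^2/\eps\rceil$, $\theta=\eps\eta^2/n^2$ and
$T=\lceil k^2n^2/(\theta\eps)\rceil$. It draws enough samples that, with probability at least $1-\eps$, all
estimates in the run have error at most $\eps/n$.

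\begin{algorithm}[ht]
\caption{\acore}\label{alg:core}
\begin{algorithmic}[1]
\State $x=0$
\For{$t=1,\dots,T$}
  \State Draw the blocks for the heavy arcs of $x$, and list the bundles
  \State $z=0$ and $\pi=0$
  \For{$i=1,\dots,J$}
    \State Estimate each $w_X(z)$ by a sample mean $\tilde w_X$
    \State Let $y$ solve~\eqref{eq:lp}, with optimal dual prices $\lambda\ge0$ on light arcs ($\lambda=0$ on heavy arcs)
    \State $z=z+y/J$ and $\pi=(1-1/J)\pi+\lambda/J$
  \EndFor
  \State Round $z$ to a set $S_t$
  \State Replace $x$ by the Euclidean projection of $x+\theta\pi$ onto $P$
\EndFor
\State \Return the best of $S_1,\dots,S_T$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{theorem}\label{thm:core}
On $(k,r,\Lambda(k,r,\eps))$-reduced instances, {\acore} is a $(1-1/e-13\eps)$-approximation.
\end{theorem}

We need three lemmas, which concern the partition, the greedy steps and the rounding. Partitions of the
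following kind are due to Dvo\v r\'ak~\cite{D16}, and the grouping by weight follows Romero, Wrochna and
\v Zivn\'y~\cite{RWZ23}. We give a proof because we need the bound on $K$.

\begin{lemma}\label{lem:partition}
Let $H$ be an $(\alpha,\delta)$-separable graph on $V$ with degrees at most $\Delta$, where $\Delta\ge2$, and
let $0<\beta\le1/2$. For some $K=(\Delta/\beta)^{O(1/\beta)}$, one can sample in time $|V|^{O(K)}$ a partition
of $V$ into sets of size at most $K$ that cuts each edge with probability at most $\beta$.
\end{lemma}
\begin{proof}
First take any subgraph, and remove separators recursively until all components have size at most $K$.
When a component of size $m$ is split, charge $\alpha m^{-\delta}$ to each of its vertices. The sizes of the
split components containing a vertex exceed $K$ and decrease geometrically. Hence the total charge per vertex,
and so the fraction of vertices removed, is $O(K^{-\delta})$.

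Now let the edges have non-negative weights of total $W$. Put $\gamma=\beta/10$, $q=\Delta/\gamma$ and
$h=\lceil1/\gamma\rceil$. Let $\mu_v$ be the largest weight of an edge at $v$, so that $\sum_v\mu_v\le2W$.
Vertices with $\mu_v=0$ become singletons. We delete edges in three steps.
\begin{enumerate}
\item Delete each edge that weighs less than $\mu_v/q$ for one of its ends $v$. This costs at most
$\sum_v\Delta\mu_v/q\le2\gamma W$.
\item Give $v$ the level $\lfloor\log_q\mu_v\rfloor$. The levels of the ends of a remaining edge differ by at
most one. Group the levels into bands of $h$ consecutive levels. For one of the $h$ possible offsets, the
remaining edges between bands weigh at most $\gamma W$. Delete them.
\item Choose $K=(\Delta q^h/\gamma)^{O(1)}$ so that the first paragraph removes at most a $\gamma/(\Delta q^h)$
fraction of each band, and delete the edges at the removed vertices. Within a band the values $\mu_v$ differ
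by a factor of at most $q^h$, so this costs at most $\gamma\sum_v\mu_v\le2\gamma W$.
\end{enumerate}
Thus, for any weights, some partition into sets of size at most $K$ cuts weight at most $5\gamma W$. By the
minimax theorem, some distribution over such partitions cuts every edge with probability at most $5\gamma$.

Consequently there are numbers $\rho_C\ge0$, for the sets $C\subseteq V$ with $1\le|C|\le K$, such that
$\sum_{C\ni v}\rho_C=1$ for each vertex $v$, and $\sum_{C\ni v,v'}\rho_C\ge1-5\gamma$ for each edge $vv'$. Find
them by linear programming. As in~\cite{KT02}, give each $C$ an independent exponential time of rate $\rho_C$,
and assign each vertex to the earliest set containing it. The sets meeting an edge have total rate at least $1$,
and those containing exactly one end have total rate at most $10\gamma$. So the edge is cut with probability at
most $\beta$.
\end{proof}

\begin{lemma}\label{lem:greedy}
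Consider an iteration of the outer loop, and let $S'$ be the set of admissible elements of $\sopt$. When the
inner loop ends, $\|\pi\|_1\le n/\eta$. If all estimates have error at most $\eps/n$, then also
\[
F(z)\ge(1-1/e)f(S')-\pi\cdot(\ell^*-x)-3\eps .
\]
\end{lemma}
\begin{proof}
Consider one greedy step, and write $w=w(z)$. Both $w_X$ and $\tilde w_X$ lie in $[0,|X|]$, and bundles of
different blocks are disjoint. Hence $\|y'\|_1$, $w\cdot y'$ and $\tilde w\cdot y'$ are at most $n$ for all
$y'\in Q$. By duality,
\begin{equation}\label{eq:dual}
\tilde w\cdot y\ \ge\ \tilde w\cdot y'-\sum_a\lambda_a\Bigl(\sum_Xy'_X\ell_a(X)-\eta\Bigr)
\qquad\text{for all } y'\in Q .
\end{equation}
Taking $y'=0$ gives $\|\lambda\|_1\le n/\eta$, and the bound on $\pi$ follows.

Next, split $S'$ into bundles according to the blocks of the homes, and let $y'\in Q$ be the indicator vector
of these bundles. Submodularity and monotonicity give $w\cdot y'\ge f(S')-F(z)$. We have $\ell(S')\le\ell^*$, and
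$x_a\le\eta$ whenever $\lambda_a>0$. Thus~\eqref{eq:dual} yields
\[
w\cdot y\ge f(S')-F(z)-\lambda\cdot(\ell^*-x)-2\eps .
\]
The set $R(z+y/J)$ stochastically contains the union of $R(z)$ and an independent set $R(y/J)$. The family
defining the latter is exactly $\{X\}$ with probability at least $(1-n/J)y_X/J$. Therefore
$F(z+y/J)-F(z)\ge(1-n/J)\,w\cdot y/J\ge(w\cdot y-\eps)/J$, and so
\[
F(z+y/J)\ge\Bigl(1-\frac1J\Bigr)F(z)+\frac1J\bigl(f(S')-\lambda\cdot(\ell^*-x)-3\eps\bigr).
\]
Unroll this over the $J$ steps. The vectors $\lambda$ receive the same coefficients as in $\pi$, and $f(S')$
receives $1-(1-1/J)^J\ge1-1/e$.
\end{proof}

The rounding is a form of contention resolution~\cite{CVZ14}. The usual correlation inequality does not apply,
since the bundles of a block exclude one another. We compare with a sparser sample instead.

\begin{lemma}\label{lem:round}
If $z$ is feasible for~\eqref{eq:lp}, then rounding gives a feasible set $S$ with $\E f(S)\ge(1-7\eps)F(z)$.
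\end{lemma}
\begin{proof}
If two elements of $R\cap U_v$ come from different bundles, then one is a guest at $v$, and the other is deleted
by (a). So $S\cap U_v$ lies within one bundle and satisfies part $v$. The knapsacks hold by (b).

For any fixed set $Y$, sampling the bundles of one block independently with probabilities $p_X$ adds at most
$\sum_Xp_Xf(X\mid Y)$ in expectation, by submodularity. Picking at most one of them adds exactly this amount.
Applying this block by block, and using that $F$ is concave along non-negative directions~\cite{CCPV11}, we get
$\E f(R)\ge F((1-\eps)z)\ge(1-\eps)F(z)$.

Fix an order on $U$. For $u\in R$, let $m_u$ be the marginal value of $u$ with respect to the earlier elements of
$R$. Then $f(R)=\sum_{u\in R}m_u$ and $f(S)\ge\sum_{u\in S}m_u$. Fix a bundle $X$ and $u\in X$, and condition on
$X$ being picked. Now $m_u$ is a non-negative function of the choices of the other blocks, and it can only grow
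when a chosen bundle is dropped. Let $\bar m_{X,u}$ be its mean when each bundle $X'$ of the other blocks has
probability $p_{X'}/2$. By coupling,
\begin{quote}
$(*)$\quad the mean of $m_u$ is at most $\bar m_{X,u}$ whenever the other blocks choose independently and each of
their bundles $X'$ has probability at least $p_{X'}/2$.
\end{quote}

\noindent{\bf Rule (a).} A guest at $v$ uses a cut arc leaving $v$. This arc is light, since the guest is
admissible. At most $D$ arcs leave $v$, so the other blocks send at most $kD\eta=\eps$ guests in expectation to the
parts containing $u$. Given any choice of another block $C$, the mean of $m_u$ is at most its mean with $C$ empty.
This is at most $2\bar m_{X,u}$, because halving the remaining probabilities can only increase it, and $C$ is empty
with probability at least $1/2$ in the definition of $\bar m_{X,u}$. Summing over $C$,
\[
\E\bigl[m_u\cdot\mathbf 1[u\text{ is deleted by (a)}]\bigr]\le2\eps\,\bar m_{X,u}.
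\]

\noindent{\bf Rule (b).} Fix $j$ with $c_j(u)>0$. Every bundle has size at most $\sigma=\eps^3/(4k)$. For each other
block $C$, let $\sigma\xi_C$ be the size of its choice, so that $\xi_C\in[0,1]$. Let $\Pi=\prod_C(1+\eps\xi_C/2)$.
Reweighting the distribution by $\Pi/\E\Pi$ keeps the blocks independent and multiplies the probability of each
bundle by at least $1/2$. By $(*)$,
\[
\E[m_u\Pi]\le\bar m_{X,u}\,\E\Pi\le\bar m_{X,u}\exp\Bigl(\frac{\eps(1-\eps)}{2\sigma}\Bigr).
\]
If $c_j(R)>1$, then $\sum_C\xi_C>(1-\sigma)/\sigma$, and so
$\ln\Pi\ge\frac{1-\sigma}\sigma\ln(1+\frac\eps2)\ge\frac{\eps(1-\eps/2)}{2\sigma}$. Hence
\[
\E\bigl[m_u\cdot\mathbf 1[c_j(R)>1]\bigr]\le e^{-\eps^2/(4\sigma)}\bar m_{X,u}\le\frac\eps k\,\bar m_{X,u}.
\]

There are at most $k$ such indices $j$. So the two rules together lose at most
$3\eps\sum_Xp_X\sum_{u\in X}\bar m_{X,u}$ in expectation. The double sum is twice the mean of $f(R)$ under the halved
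probabilities, and is thus at most $2\E f(R)$. Therefore $\E f(S)\ge(1-6\eps)\E f(R)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
Index $x,z,\pi,S'$ by the iteration $t$. Since $\ell^*\in P$, projection does not increase the distance to
$\ell^*$, and so
\[
\|x_{t+1}-\ell^*\|_2^2\le\|x_t-\ell^*\|_2^2-2\theta\,\pi_t\cdot(\ell^*-x_t)+\theta^2n^2/\eta^2 .
\]
As $x_1=0$ and $\|\ell^*\|_2\le kn$, summing over $t$ shows that in every run
\[
\avg_t\ \pi_t\cdot(\ell^*-x_t)\le\frac{k^2n^2}{2\theta T}+\frac{\theta n^2}{2\eta^2}\le\eps .
\]
By Lemma~\ref{lem:greedy}, $\avg_tF(z_t)\ge(1-1/e)\avg_tf(S'_t)-4\eps$ with probability at least $1-\eps$. The right
side never exceeds $\OPT$, so the failure event costs at most $\eps\OPT$ in expectation.

Given $x_t$, each element of $\sopt$ is admissible with probability at least $1-\eps$. Writing $\OPT$ as a sum of
marginal values in a fixed order, submodularity gives $\E f(S'_t)\ge(1-\eps)\OPT$. Since $\OPT\ge1$, we obtain
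$\E\avg_tF(z_t)\ge(1-1/e-6\eps)\OPT$. Each $z_t$ is an average of feasible solutions of~\eqref{eq:lp}, so
Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Running Time Analysis}
Each iteration has at most $(n+1)^{Kr}$ bundles, and there are at most $kn$ non-empty parts and at most $kn$
non-trivial knapsacks. The sampled values lie in $[0,n]$. By Hoeffding's inequality,
$O(n^4\eps^{-2}Kr\log(nTJ/\eps))$ samples per estimate give the required accuracy. Hence {\acore} runs in time
$n^{O(\Lambda)}$. Here and in Theorem~\ref{thm:main} we suppress a polynomial in the bit length of the numbers.

\section{General Knapsacks and Large Capacities}\label{sec:general}
We now reduce the instances of Theorem~\ref{thm:main} to those of Section~\ref{sec:core}.

\subsection{Algorithm}
Write $\Lambda(s)=\Lambda(k+d,s,\eps)$. Let $r_0=r$ and $r_{i+1}=(2d+1)\Lambda(r_i)$. Algorithm {\afull} performs the
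following steps for each $0\le i<\lceil k/\eps\rceil$, and returns the best set found. If all parts have rank at most
$r$, it uses only $i=0$.
\begin{enumerate}
\item Delete all elements that lie in a part of rank in $(r_i,r_{i+1}]$. Call the parts of rank above $r_{i+1}$
\emph{large}. They are uniform.
\item For each feasible set $Y$ of at most $2d\Lambda(r_i)$ remaining elements, form the residual instance. Its
objective is $f(\,\cdot\mid Y)$, its parts are contracted by $Y$, and its budgets are $B_j-c_j(Y)$.
\item Discard the elements that cannot be added to $Y$, and the \emph{oversized} elements, for which
$c_j(u)>(B_j-c_j(Y))/\Lambda(r_i)$ for some $j$.
\item Turn each large part into a knapsack constraint with unit sizes. Give a private part of rank one to each element
that is left without a part.
\item Run {\acore} on the result, and record the union of its output with $Y$.
\end{enumerate}
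Steps 2 and 3 are the partial enumeration of~\cite{S04,KST13,CVZ10}.

\subsection{Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
A large part has residual capacity above $r_{i+1}-|Y|\ge\Lambda(r_i)$. A knapsack with residual budget zero can be
dropped after Step 3. Apart from isolated vertices, the new constraint graph is a subgraph of the old one. After scaling
the budgets to $1$, the instance in Step 5 is thus $(k+d,r_i,\Lambda(r_i))$-reduced.

Let $\sopt$ be optimal, and let $S_i$ be what remains of it after Step 1. An element is deleted for at most $k$ values of
$i$. Averaging the marginal values of $\sopt$, taken in a fixed order, shows that $f(S_i)\ge(1-\eps)f(\sopt)$ for some $i$.
Fix this $i$, taking $i=0$ if all ranks are at most $r$. Let $h=2d\Lambda(r_i)$. If $|S_i|\le h$, then $Y=S_i$ is tried and
we are done.

Otherwise, order $S_i$ greedily by marginal value, and let $Y$ consist of the first $h$ elements. If $d\ge1$, every later
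element has marginal value at most $f(Y)/h$ with respect to $Y$, and at most $d\Lambda(r_i)=h/2$ of them are oversized. If
$d=0$, none is oversized. In both cases the residual optimum is at least $f(S_i)-\frac32f(Y)$. Put $\rho=1-1/e-13\eps$, so
that $0<\rho<2/3$. By Theorem~\ref{thm:core}, the expected value of the output is at least
\[
f(Y)+\rho\bigl(f(S_i)-\tfrac32f(Y)\bigr)\ge\rho f(S_i)\ge(1-1/e-14\eps)f(\sopt).
\]
The time spent on index $i$ is $n^{O(\Lambda(r_i))}$, which is polynomial for fixed parameters. Moreover,
$\Lambda(r_0)=2^{O(\eps^{-1}\log\eps^{-1})}$. Replacing $\eps$ by $\eps/14$ gives the theorem.
\end{proof}

\section{A Lower Bound on the Exponent}\label{sec:lower}
Let $\Gamma$ be a bipartite graph of maximum degree at most three, with sides $V_0$ and $V_1$. Its nodes have positive weights
$\omega$, with $\omega(V_0)=\omega(V_1)=1$. For $c\in\{0,1\}$ we are given a set $W_c\subseteq V_c$ of at least $m$ nodes, each of
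weight at least $1/(2|W_c|)$. Write $y_c(I)=|I\cap W_c|/|W_c|$. For $0<\phi\le1/2500$, we call $\Gamma$ \emph{$\phi$-rigid} if
every independent set $I$ of $\Gamma$ satisfies $\omega(I)\le1$, $y_0(I)+y_1(I)\le1$, and
\[
\omega(I)\le1-\phi/16\qquad\text{or}\qquad|y_0(I)-y_1(I)|\ge1/2 .
\]
In words, an independent set of almost full weight must favor one side.

\subsection{The Instances}
Take $M\ge m$ copies of a $\phi$-rigid graph $\Gamma$, and replace every node by $N$ elements, its \emph{clones}. Color the edges
of $\Gamma$ properly with three colors. In each copy, an edge of color $j$ gives a part of the $j$th matroid, consisting of the
clones of its two ends. If a node has no edge of color $j$, its clones form a part of that matroid on their own. All capacities
are one. A feasible set thus takes, in each copy, one clone of each node of an independent set.

For a clone $u$ of node $v$, let $t_u=\omega_v/M$. There are $2M$ \emph{items} $\iota=(i,c)$, where $i$ is a copy and $c$ a side. Let
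$E_{\iota,u}=t_u/2+1/|W_c|$ if $u$ is a clone of a node of $W_c$ in copy $i$, and $E_{\iota,u}=t_u/2$ otherwise. Extend $t$ and
$E_\iota$ additively to sets. The assumption on the weights in $W_c$ gives
\begin{equation}\label{eq:avg}
\avg_\iota E_{\iota,u}\le\tfrac32t_u .
\end{equation}
The algorithm will see only the monotone submodular function
\[
g(R)=\min\Bigl\{1,\ 1-(1-\phi)e^{-t(R)}-\phi\avg_\iota e^{-E_\iota(R)}+3\phi^2t(R)\Bigr\}.
\]

We now hide a solution $O$. Independently and uniformly, choose a side in every copy and a clone of each node on this side. These
clones form the feasible set $O$. Let $\sigma_\iota=1$ if $\iota=(i,c)$ and $c$ is the chosen side of copy $i$, and $\sigma_\iota=-1$
otherwise. Then $t(O)=1$ and $E_\iota(O)=1+\sigma_\iota/2$.

Put $\tau=\phi^2$. Let $\psi(x)=e^{-x}$ for $x\le\tau$, and $\psi(x)=e^{-\tau}(1+\tau-x)$ for $x\ge\tau$. This function is convex, and
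it satisfies $\psi'\le-e^{-\tau}$ and $\psi(x)\ge e^{-\tau}(1+\tau-x)$ everywhere. Let $\zeta$ be the odd function whose derivative is
$1$ on $[0,\phi]$, falls linearly to $0$ on $[\phi,3\phi]$, and then stays $0$. Thus $|\zeta|\le2\phi$ and $|\zeta''|\le1/(2\phi)$. For
$R\subseteq U$, write $A=R\cap O$ and
\[
a=t(A),\quad b=\max\{0,a-\tau\},\quad w_0=e^{-t(R\setminus O)},\quad w_\iota=e^{-E_\iota(R\setminus O)},\quad
Z=\avg_\iota\sigma_\iota w_\iota .
\]
The objective is $f_O(R)=\min\{1,\ 1-h(R)+\phi^2t(R)\}$, where
\[
h(R)=(1-\phi)\psi(a)w_0+\phi\avg_\iota\psi(E_\iota(A))w_\iota
+\frac{\phi e^{-\tau}}2\bigl(Z-(1-b)\zeta(Z)\bigr)+\phi^2b-2\phi^2t(R).
\]
Informally, $O$ covers half of the items too much and the other half too little. The third term shifts weight between the two
halves, and it vanishes on sets that are uncorrelated with $O$.

\subsection{Analysis}
\begin{lemma}\label{lem:valid}
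The function $f_O$ is monotone and submodular. It satisfies $f_O(O)=1$ and $f_O(R)\ge\min\{1,\phi^2t(R)\}$.
\end{lemma}
\begin{proof}
We have $h(\emptyset)=1$ and $h(O)=\tau e^{-\tau}-\phi^2(1+\tau)\le0$. Truncation at $1$ preserves monotone submodularity, so it suffices
to show that $h$ is non-increasing and supermodular. Extend $h$ to $[0,1]^U$ by reading $t$ and $E_\iota$ as linear forms.

\smallskip\noindent{\bf Case 1: coordinates in $O$.}
Fix the coordinates outside $O$. Then $h$ is a non-negative combination of decreasing convex functions of non-negative linear forms, plus
a constant, plus $\kappa b-2\phi^2a$. Here $\kappa=\phi^2+\phi e^{-\tau}\zeta(Z)/2$ lies in $[0,2\phi^2]$, so $\kappa b-2\phi^2a$ is convex and
non-increasing in $a$. Hence $h$ is non-increasing and supermodular in these coordinates.

\smallskip\noindent{\bf Case 2: coordinates outside $O$.}
For $u\notin O$,
\[
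\partial_uh=-(1-\phi)\psi(a)w_0t_u-\phi\avg_\iota\gamma_\iota w_\iota E_{\iota,u}-2\phi^2t_u,
\]
where $\gamma_\iota=\psi(E_\iota(A))+\sigma_\iota e^{-\tau}\mu/2$ and $\mu=1-(1-b)\zeta'(Z)\in[b,1]$. If $\sigma_\iota=-1$, then
$E_\iota(A)\le1/2$, so $\gamma_\iota\ge0$. If $\sigma_\iota=1$, then $E_\iota(A)\le1+a/2$, so
$\gamma_\iota\ge e^{-\tau}(\tau-a/2+b/2)\ge0$. Thus $\partial_uh\le0$.

The function $\partial_uh$ is continuous and piecewise smooth along each coordinate, so it remains to check the signs of its derivatives.
By~\eqref{eq:avg} and $w_\iota\le\sqrt{w_0}$,
\begin{equation}\label{eq:Z}
|\partial_uZ|\le\avg_\iota w_\iota E_{\iota,u}\le\tfrac32\sqrt{w_0}\,t_u .
\end{equation}
For $u'\notin O$, we use $\gamma_\iota\ge0$ and $\psi(a)\ge e^{-\tau}(1-b)$ to get
\begin{align*}
\partial_{u'}\partial_uh&\ge(1-\phi)\psi(a)w_0t_ut_{u'}-\frac{\phi e^{-\tau}}2(1-b)\,|\zeta''(Z)\,\partial_uZ\,\partial_{u'}Z|\\
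&\ge\bigl(1-\phi-\tfrac9{16}\bigr)e^{-\tau}(1-b)w_0t_ut_{u'}\ \ge\ 0 .
\end{align*}

\noindent{\bf Case 3: one coordinate of each kind.}
Let $u\notin O$ and $o\in O$. We have $-\psi'\ge e^{-\tau}$, $E_{\iota,o}\ge t_o/2$ and $0\le\partial_o\mu\le t_o$. Therefore, by~\eqref{eq:Z},
\[
\partial_o\partial_uh\ge\phi e^{-\tau}\frac{t_o}2\avg_\iota w_\iota E_{\iota,u}-\frac{\phi e^{-\tau}}2t_o|\partial_uZ|\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sound}
Every feasible set $S$ has $g(S)\le1-1/e-\phi/100$.
\end{lemma}
\begin{proof}
Let $I_i$ be the independent set used in copy $i$, and let $d_i=y_0(I_i)-y_1(I_i)$. Since $t(S)=\avg_i\omega(I_i)\le1$, we have
$e^{-t(S)}\ge e^{-1}\bigl(1+\avg_i(1-\omega(I_i))\bigr)$. Since also $y_0(I_i)+y_1(I_i)\le1$, the mean of $e^{-E_\iota(S)}$ over the two items of
copy $i$ is at least $e^{-1}\cosh(d_i/2)\ge e^{-1}(1+d_i^2/8)$. Hence
\[
1-g(S)\ge\frac1e\Bigl(1+\avg_i\bigl[(1-\phi)(1-\omega(I_i))+\phi d_i^2/8\bigr]\Bigr)-3\phi^2 .
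\]
By rigidity each bracket is at least $\phi/32$. Finally, $\frac1{32e}-3\phi\ge\frac1{100}$.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $s\le\phi^2m/2$ be a positive integer, let $\omega_{\min}$ be the smallest node weight, and put
\[
p=\Bigl(\frac{M}{\phi^2\omega_{\min}N}\Bigr)^s+2e^{-M\phi^2/2}.
\]
For any randomized algorithm that makes at most $q$ queries, there is a choice of $O$ for which its expected value on $f_O$ is at most
$1-1/e-\phi/100+(q+1)p$.
\end{lemma}
\begin{proof}
We claim that $\Pr[f_O(R)\ne g(R)]\le p$ for each fixed $R$. If $t(R)\ge1/\phi^2$, both values are $1$. Otherwise
$|R|\le M/(\phi^2\omega_{\min})$. Any $s$ distinct elements all lie in $O$ with probability at most $N^{-s}$, so the first term of $p$ bounds
$\Pr[|A|\ge s]$. The quantity $Z^\circ=\avg_\iota\sigma_\iota e^{-E_\iota(R)}$ is an average of $M$ independent centered variables in
$[-\frac12,\frac12]$. By Hoeffding's inequality, the second term bounds $\Pr[|Z^\circ|>\phi/2]$.

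Suppose that neither event occurs. Then $a\le s/M\le\tau/2$, so $b=0$, and $E_\iota(A)\le a/2+s/m\le\tau$ for all $\iota$. It follows that
$|Z-Z^\circ|\le\tau$, so $|Z|\le\phi$ and $\zeta(Z)=Z$. The third and fourth terms of $h$ vanish, and $\psi$ is evaluated only where it equals
$e^{-x}$. Thus $f_O(R)=g(R)$, which proves the claim.

Fix the random bits of the algorithm and run it on $g$. Its queries and its output are at most $q+1$ sets that do not depend on $O$. With
probability at least $1-(q+1)p$, the functions $f_O$ and $g$ agree on all of them. In this case the run on $f_O$ is the same, and
Lemma~\ref{lem:sound} bounds its value. Otherwise the value is at most $1$. Averaging over the random bits and $O$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $L\ge2500$. Let $\Gamma$ be the complete binary tree with levels $0,\dots,2L$, where $V_0$ consists of the even levels. Let $W_0$ be
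level $2L$, let $W_1$ be level $2L-1$, and put $m=2^{2L-1}$. If a node set $I$ contains a fraction $z_j$ of level $j$, define
\[
\omega(I)=\frac1{4L}\sum_{j=0}^{2L-1}(z_j+z_{j+1})+\frac12(z_{2L-1}+z_{2L}).
\]
Each side has weight $1$, and each node of $W_c$ has weight at least $1/(2|W_c|)$.

We check that $\Gamma$ is $\phi$-rigid for $\phi=1/L$. If $I$ is independent, then $\nu_j=1-z_j-z_{j+1}\ge0$ for all $j<2L$. Put $\nu=\sum_j\nu_j$.
Then $y_0(I)+y_1(I)\le1$ and $\omega(I)\le1-\nu/(4L)$, which settles the case $\nu\ge1/4$. Let $\nu<1/4$. The root level has one node, so
$z_0\in\{0,1\}$. Since $z_{j+1}=1-z_j-\nu_j$, each $z_j$ is within $\nu$ of the corresponding term of the sequence $z_0,1-z_0,z_0,\dots$. Hence
$|z_{2L}-z_{2L-1}|\ge1-2\nu>1/2$.

The constraint graph is the line graph of a forest of maximum degree three, namely the copies of $\Gamma$ with a pendant edge added for each
missing color. It is therefore planar.

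Take $s=2^L\le\phi^2m/2$ and $N=M^2$, and let $M\to\infty$. Then $n=\Theta(M^3)$ and $p=O(M^{-s})$, with constants that depend on $L$. For
$q=n^{s/4}$ we get $(q+1)p\to0$. The optimum is $1$ and $\phi/100\ge2\eps$. By Lemma~\ref{lem:hide}, an algorithm with at most $q$ queries has ratio
at most $1-1/e-2\eps+o(1)$.
\end{proof}

Replacing the tree by an expander shows that Theorem~\ref{thm:main} needs its assumption on the graph.

\begin{theorem}\label{thm:expander}
For three partition matroids with unit capacities and an arbitrary constraint graph, the ratio $1-1/e-2\cdot10^{-6}$ requires $2^{\Omega(n^{1/4})}$
value queries, for infinitely many $n$.
\end{theorem}
\begin{proof}
For infinitely many $m$ there is a cubic bipartite graph with $m$ nodes per side and second eigenvalue at most $2\sqrt2$~\cite{MSS15}. Take
$W_c=V_c$, all weights $1/m$, and $\phi=1/2500$. For an independent set, the expander mixing lemma gives $9y_0y_1\le8(1-y_0)(1-y_1)$, that is,
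$y_0y_1\le8(1-y_0-y_1)$. So its weight $y_0+y_1$ is at most $1$. If the weight exceeds $0.99$, then $y_0y_1<0.08$, which forces $|y_0-y_1|\ge1/2$.
The graph is thus $\phi$-rigid. Apply Lemma~\ref{lem:hide} with $M=m$, $N=2m^2/\phi^2$ and $s=\lfloor\phi^2m/2\rfloor$. Then $n=\Theta(m^4)$,
$p=2^{-\Omega(m)}$ and $\phi/100=4\cdot10^{-6}$.
\end{proof}

\end{document}
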